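# A limit to the use of sparse approximate inverses in nodal basis two-level methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-level block factorization preconditioners in the nodal basis, with an approximate pivot block. For M-matrices, Notay showed that modified ILU factorizations and compensated explicit inverses give stable methods. We prove that, for general scalar diffusion, no choice of ordering, pattern or entries gives the same result with bounded fill per row and column.

For every $k$ we construct a linear finite element problem on a uniform mesh with the standard coarse grid. Its pivot block is uniformly well conditioned. Its diffusion tensor varies inside the coarse triangles and has eigenvalues between $\varepsilon$ and an absolute constant. Any spectrally equivalent pivot approximation with at most $k$ nonzeros per row and column in its inverse or its Cholesky factor gives a condition number of at least $c_k\varepsilon^{-1}$. This becomes $c_k\varepsilon^{-2}$ if the Schur complement approximation is also spectrally equivalent. Once $k$ and the equivalence constants are large enough, a row-sum approximation attains both orders. If instead the tensor is constant on the coarse triangles, an inexpensive correction makes any spectrally equivalent pivot approximation stable, with no angle condition.

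**keywords:** preconditioning, algebraic multilevel methods, incomplete factorization, anisotropy, lower bounds.

**AMS classification:** 65F08, 65F10, 65F50, 65N30.

## 1 Introduction

Let $A$ be a symmetric positive definite (SPD) finite element matrix in the nodal basis, with the fine grid nodes ordered before the coarse grid nodes. Algebraic multilevel methods are built on the two-level preconditioner $B$ defined by

$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}P&\\A_{21}&S\end{pmatrix}\begin{pmatrix}I&P^{-1}A_{12}\\&I\end{pmatrix}.\tag{1.1}$$

Here $P$ and $S$ are SPD approximations of the pivot block $A_{11}$ and of $S_A=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Their quality is measured by constants $0<\beta\le1\le\zeta$ such that, in the sense of quadratic forms,

$$\beta A_{11}\le P\le\beta^{-1}A_{11},\tag{1.2}$$
$$\zeta^{-1}S_A\le S\le\zeta S_A.\tag{1.3}$$

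Notay [13] showed that these inequalities alone do not control $\kappa(B^{-1}A)$. He also found a remedy when $A$ is a diagonally dominant M-matrix. It suffices to use a modified ILU factorization or a compensated explicit inverse satisfying the row-sum criterion $P\mathbf e=A_{11}\mathbf e$, where $\mathbf e=(1\dots1)^t$. The correction by which Axelsson and Vassilevski [2] recover the hierarchical basis method is then unnecessary. His finite element analysis assumes that no triangle is obtuse.

Later guarantees for sparse pivot approximations also rest on sign conditions or diagonal dominance [14, 10, 8]. Zaman et al. [17] observe that the related reduction-based multigrid method deteriorates on anisotropic problems, and improve it experimentally with sparse approximate inverses. Necessary conditions on a given $P$ are studied in [15]. To our knowledge, it has not been decided whether a sparse factorization meeting them always exists. One might hope so when $A_{11}$ is well conditioned, since its inverse then decays exponentially [5, 4].

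The purpose of this paper is to answer this question in the negative. We consider diffusion tensors with eigenvalues between $\varepsilon$ and a constant, and call a method *robust* if $\kappa(B^{-1}A)$ is bounded independently of $\varepsilon$ and of the mesh size $h$.

We first show that a robust $P$ computed from $A_{11}$ alone must be exact away from the boundary, already when $A_{11}$ is the pivot block of the five point Laplacian.

Our main result allows $P$ to depend on the whole problem. For each $k$ it gives a problem, with well conditioned $A_{11}$, for which no explicit inverse or triangular factorization with at most $k$ entries per row and column is robust. Under (1.2) and (1.3), the condition number is at least $c\,\varepsilon^{-2}$, where $c$ depends only on $k,\beta,\zeta$. Local row-sum approximations are never worse than this order. Hence their worst case dependence on $\varepsilon$ cannot be improved by reordering, by a bounded amount of extra fill, or by optimizing the entries.

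This does not follow from the classical fill bounds [6], which concern factorizations of a given matrix. Robustness prescribes $P$ only on a subspace, so $P$ need not be close to $A_{11}$ or share its graph. The negative results in [16] and [7] are also of a different kind: they concern local ways of computing good factors that do exist, and Schwarz smoothers. Our proof borrows the idea behind width lower bounds in proof complexity [3], that expansion prevents a derivation by short steps from passing through intermediate sizes.

Section 2 contains the basic estimates and the result on rules that use only $A_{11}$. The main theorem is proved in Section 3. Upper bounds follow in Section 4, and Section 5 states what remains open.

## 2 Approximate inverses computed from the pivot block alone

### 2.1 Setting

We discretize $-\nabla\cdot(a\nabla u)=f$ on the unit square, with homogeneous Dirichlet conditions, by linear elements. The mesh consists of squares of side $h$ cut by their diagonals of slope 1, and $h^{-1}$ is even. The coarse mesh is the analogous one of size $2h$, and its squares are called *cells*. Each fine node is the midpoint of a coarse edge, whose ends are its *parents*. Values at boundary nodes are zero.

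The symmetric tensor $a$ is constant on each fine triangle. For $a=I$ we obtain the five point matrix $A^0$, for which $\mathbf v^tA^0\mathbf v=\sum(v_x-v_y)^2$, summed over the horizontal and vertical edges. Its coarse analogue is $A_c^0$. We write $J$ for linear interpolation from the coarse to the fine nodes, $\mathbf e_x$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm.

An *elementary form* is a linear form in the three vertex values of a fine triangle $T$ whose coefficients sum to zero. It equals $h\,\mathbf c\cdot\nabla v|_T$ for some $\mathbf c\in\mathbb R^2$, so its square is $\int_T\nabla v\cdot(2\mathbf c\mathbf c^t)\nabla v$. Thus *every sum of squares of elementary forms is the stiffness form of a positive semidefinite tensor*. The tensor is bounded if the coefficients and the number of forms per triangle are bounded.

Put $W=-A_{11}^{-1}A_{12}$. Following [13], define

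$$g(\mathbf v_2)=\frac{\|(I-P^{-1}A_{11})W\mathbf v_2\|_{A_{11}}^2}{\|\mathbf v_2\|_{S_A}^2},\qquad g=\max_{\mathbf v_2\ne0}g(\mathbf v_2).$$

The next lemma is essentially known. Its lower bounds come from [13, Section 2]; see also [15].

**Lemma 2.1** *One always has $\kappa(B^{-1}A)\ge1+g$. Under (1.2) and (1.3),*

$$\frac\beta\zeta(1+g)^2\le\kappa(B^{-1}A)\le\frac{4\zeta^2}{\beta^2}(1+g)^2.$$

*Under (1.2), the choice $S=(1+g)S_A$ gives $\kappa(B^{-1}A)\le6\beta^{-2}(1+g)$.*

**Proof** Let $\widetilde W=-P^{-1}A_{12}$. Then $W-\widetilde W=(I-P^{-1}A_{11})W$, and

$$\mathbf v^tA\mathbf v=\|\mathbf v_1-W\mathbf v_2\|_{A_{11}}^2+\|\mathbf v_2\|_{S_A}^2,\qquad \mathbf v^tB\mathbf v=\|\mathbf v_1-\widetilde W\mathbf v_2\|_P^2+\|\mathbf v_2\|_S^2.\tag{2.1}$$

Set $q=\|\mathbf v_2\|_{S_A}^2/\|\mathbf v_2\|_S^2$. For $\mathbf v_1=\widetilde W\mathbf v_2$, the quotient $\mathbf v^tA\mathbf v/\mathbf v^tB\mathbf v$ equals $q(1+g(\mathbf v_2))$. For $\mathbf v_1=W\mathbf v_2$ it is at most $q$, and under (1.2) at most $(q^{-1}+\beta g(\mathbf v_2))^{-1}$. This gives the lower bounds.

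The upper bounds follow from

$$\begin{aligned}\mathbf v^tA\mathbf v&\le\tfrac2\beta\|\mathbf v_1-\widetilde W\mathbf v_2\|_P^2+(1+2g)\|\mathbf v_2\|_{S_A}^2,\\ \mathbf v^tB\mathbf v&\le\tfrac2\beta\|\mathbf v_1-W\mathbf v_2\|_{A_{11}}^2+\tfrac{2g}\beta\|\mathbf v_2\|_{S_A}^2+\|\mathbf v_2\|_S^2.\end{aligned}$$

∎

### 2.2 Problems that share the pivot block of the Laplacian

**Theorem 2.2** *Let $p$ be a fine node whose parents are interior nodes. There is a positive semidefinite tensor $\hat a$, bounded by an absolute constant, such that $a=(1-\varepsilon)\hat a+\varepsilon I$ gives $A_{11}=A^0_{11}$ for all $0<\varepsilon\le1$. Moreover, for every $P$ independent of $\varepsilon$ and every $S=S(\varepsilon)$,*

$$\liminf_{\varepsilon\to0}\ \varepsilon\,\kappa(B^{-1}A)\ \ge\ \tfrac1{44}\,\|(I-P^{-1}A_{11})\mathbf e_p\|_{A_{11}}^2.$$

**Proof** Delete from $\mathbf v^tA^0\mathbf v$ all terms that contain $p$ or a parent of $p$. Each fine node $q$ joined to $p$ by a horizontal or vertical edge forms a triangle with $p$ and exactly one parent $c$ of $p$. For each such $q$, add the term

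$$s_c^{-1}\big(s_cv_p-v_q+(1-s_c)v_c\big)^2.$$

The weights are chosen as follows.

* If $p$ lies on a side of a cell, there is one $q$ per parent. Take $s_c=2$ for both parents.
* If $p$ is the centre of a cell, there are two per parent. Take $s_c=\frac32$ for one parent and $s_c=\frac12$ for the other.

This restores the entries $-1$ at $(p,q)$ and $4$ at $(p,p)$. The diagonal entry at $q$ is now too small by $\frac12$ in the first case, and by $\frac43$ or $0$ in the second. At the other horizontal or vertical neighbours of the parents it is too small by $1$.

Each of these nodes $x$ has a parent $c'$ that is not a parent of $p$. Add $(v_x-v_{c'})^2$ times the missing amount. The result is the stiffness form of a tensor $\hat a$ whose pivot block is $A^0_{11}$.

This form vanishes on the vector $\mathbf v$ with $v_p=1$, $v_c=s_c/(s_c-1)$ at the two parents, and zeros elsewhere. Hence $A\mathbf v=\varepsilon A^0\mathbf v$, so that $W\mathbf v_2\to\mathbf e_p$ as $\varepsilon\to0$. Also $\mathbf v^tA^0\mathbf v$ equals $28$ in the first case and $44$ in the second. By (2.1), $\|\mathbf v_2\|_{S_A}^2\le44\varepsilon$, and Lemma 2.1 applies. ∎

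Consequently, a rule that computes $P$ from $A_{11}$ and $\mathbf e$ can be robust only if $P^{-1}A^0_{11}\mathbf e_p=\mathbf e_p$ for all such $p$. This holds for every form of $P$, including any polynomial acceleration. It says nothing about rules that also inspect the rest of $A$, to which we now turn.

## 3 A lower bound for sparse approximate inverses

We call an SPD matrix $P$ *$(k,b)$-sparse* in either of two cases.

* $P^{-1}$ has at most $k$ nonzero entries per row.
* For some ordered partition of the fine nodes into blocks of at most $b$ nodes,
$$P=(Q-F^t)\,Q^{-1}(Q-F),\tag{3.1}$$
where $Q$ is SPD and block diagonal, $F$ is strictly block upper triangular, and $Q-F$ has at most $k$ nonzero entries in each row and each column.

For $b=1$, the second case is a bound on the row and column counts of the Cholesky factor in some ordering. The nonzero entries may have any values and may couple arbitrarily distant nodes.

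**Theorem 3.1** *There are absolute constants $C_0,\sigma>0$ with the following property. Let $k,b\ge1$ be integers and let $h^{-1}\ge36\sqrt{bk^3}$. Then there is a positive semidefinite tensor $a_0$ such that, for every $0<\varepsilon\le1$, the problem with $a=a_0+\varepsilon I$ satisfies*

$$a\le C_0I,\qquad A_{11}\ge\sigma I,\qquad\tfrac12\varepsilon A_c^0\le S_A\le C_0\,\varepsilon A_c^0.\tag{3.2}$$

*For this problem, every $(k,b)$-sparse $P$ satisfying (1.2), with any SPD $S$, gives*

$$\kappa(B^{-1}A)\ge\varepsilon^{-1}\exp(-C_\beta b^2k^7),\tag{3.3}$$

*where $C_\beta$ depends only on $\beta$. If (1.3) also holds, then*

$$\kappa(B^{-1}A)\ge\frac\beta\zeta\,\varepsilon^{-2}\exp(-2C_\beta b^2k^7).\tag{3.4}$$

By (3.2), $A_{11}$ is uniformly well conditioned, and the method with $P=A_{11}$ and $S=\varepsilon A_c^0$ is robust. The loss is therefore due to $P$ alone.

In the proof, $C$ denotes absolute constants.

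### 3.1 The example

Let $m$ be the smallest even integer exceeding $6\sqrt{bk^3}$, and put $n=m^2$. Then

$$36bk^3+2\le n\le64bk^3,\qquad3k\le m/2,\qquad4m+4\le h^{-1}.\tag{3.5}$$

Take a patch of $2m\times m$ cells that does not touch the boundary. Divide it into $n$ horizontal *dominoes* $d=(i,j)$, $1\le i,j\le m$, where $d$ consists of the cells $(2i-1,j)$ and $(2i,j)$. Colour the cells as a checkerboard, so that the left cell of $d$ is white when $j$ is even.

The black cell of $d$ shares a side with the white cells of

$$(i,j-1),\qquad(i,j+1),\qquad(i+(-1)^j,j),\tag{3.6}$$

whenever these dominoes exist. We write $d\to d'$ for each of them. For a given $d$ we name the following nodes.

* $w$ and $z$ are the centres of its white and black cells.
* $\mu$ is the midpoint of their common side, and $\gamma$ is the coarse node at the lower end of that side.
* $X$ consists of $w$ and the three side midpoints of the white cell other than $\mu$.
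* $o\in X$ is the third vertex of the fine triangle of the white cell that contains $\mu$ and $\gamma$.
* $q_1,q_2,q_3$ are the side midpoints of the black cell other than $\mu$, numbered so that $(z,\mu,q_1)$ and $(z,q_2,q_3)$ are fine triangles.

Each $q_l$ either belongs to the set $X$ of a domino $d'$ with $d\to d'$, or lies on the boundary of the patch and belongs to no set $X$.

Give each domino its own parameters $t_1,t_2,t_3\in[\frac18,\frac14]$, and let $\tau=t_1+t_2+t_3$. Attach to it six elementary forms:

$$\begin{aligned}&\text{(a)}&&v_x-v_w\qquad(x\in X,\ x\ne w),\\&\text{(b)}&&t_2(v_{q_2}-v_z)+t_3(v_{q_3}-v_z),\\&\text{(c)}&&t_1(v_{q_1}-v_\mu)+(t_2+t_3)(v_z-v_\mu),\\&\text{(d)}&&v_o-\tau v_\mu-(1-\tau)v_\gamma.\end{aligned}$$

The six-node sets $X\cup\{\mu,z\}$ of different dominoes are disjoint. Every remaining fine node $x$ of the mesh has a parent $c$ that is not one of the nodes $\gamma$, because the midpoint of a coarse edge joining two nodes $\gamma$ is a node $\mu$. Attach to $x$ the form

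$$\text{(e)}\qquad v_x-v_c.$$

Let $G=(G_1\ G_2)$ have all these forms as rows. Then $G_1$ is square. Let $a_0$ be the tensor associated with $G^tG$ as in Section 2.1, so that

$$A=G^tG+\varepsilon A^0,\qquad a_0\le CI.$$

The combination (d)−(b)−(c) is

$$v_o-t_1v_{q_1}-t_2v_{q_2}-t_3v_{q_3}-(1-\tau)v_\gamma.\tag{3.7}$$

Accordingly, define the $n\times n$ matrix $K=I-T$, where $T_{dd'}$ is the corresponding $t_l$ if $d\to d'$ and is zero otherwise. The row and column sums of $T$ are at most $\frac34$. Hence

$$\|K\|\le\tfrac74,\qquad\|K^{-1}\|\le4,\qquad(K^{-1})_{dd}\ge1.$$

**Proof of (3.2)** Suppose that $G_1\mathbf v_1=\mathbf r$, and let $\mathbf x$ collect the values $v_w$. By (a), (e) and (3.7), $\|K\mathbf x\|\le C\|\mathbf r\|$. All other values are recovered from $\mathbf x$ and $\mathbf r$ through (a), (e), (b) and (c), dividing only by numbers that are at least $\frac14$. Thus $\|G_1^{-1}\|\le C$, and $A_{11}\ge G_1^tG_1\ge\sigma I$.

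Given $\mathbf v_2$, put $\mathbf u=(J\mathbf v_2,\mathbf v_2)$ and $\mathbf v=\mathbf u-(G_1^{-1}G\mathbf u,0)$. Then $G\mathbf v=0$ and $\|G\mathbf u\|^2\le C\mathbf u^tA^0\mathbf u$. Therefore

$$\|\mathbf v_2\|_{S_A}^2\le\varepsilon\,\mathbf v^tA^0\mathbf v\le C\varepsilon\,\mathbf u^tA^0\mathbf u=C\varepsilon\,\mathbf v_2^tA_c^0\mathbf v_2.$$

Conversely, each coarse edge consists of two fine edges, so $\mathbf v^tA^0\mathbf v\ge\frac12\mathbf v_2^tA_c^0\mathbf v_2$ for all $\mathbf v$. Since $A\ge\varepsilon A^0$, the lower bound on $S_A$ follows. ∎

We next describe $n$ independent null vectors of $G$. For $\phi\in\mathbb R^n$, let $\Gamma\phi$ be the coarse vector with value $\phi_d/(1-\tau)$ at the node $\gamma$ of each $d$, and zeros elsewhere. Put

$$V=-G_1^{-1}G_2\Gamma,\qquad R=G_1^tG_1V.$$

Then $\mathbf v=(V\phi,\Gamma\phi)$ satisfies $G\mathbf v=0$. It vanishes at the remaining fine nodes and takes a constant value $x_d$ on each set $X$. By (3.7), $K\mathbf x=\phi$. By (b) and (c), $v_z$ and $v_\mu$ are combinations of $v_{q_1},v_{q_2},v_{q_3}$. Finally, $G_1V\mathbf e_d$ is the coordinate vector of the form (d) of $d$, so $R\mathbf e_d=\mathbf e_o-\tau\mathbf e_\mu$. This proves:

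* **(V1)** $V$ has at most $6n$ nonzero rows, and these include the rows of $K^{-1}$.
* **(V2)** Each row of $VK$ has at most three nonzero entries.
* **(V3)** Each row of $R$ has at most one nonzero entry.

A robust $P$ must satisfy $PV\approx R$. We shall show that a sparse one cannot.

### 3.2 A gap in the possible support sizes

A *transversal* of a square matrix is a choice of nonzero entries, one in each row and each column.

**Lemma 3.2** *The parameters can be chosen so that every square submatrix of $K$ with a transversal has a determinant of modulus at least $2^{-12n}$.*

**Proof** Choose the parameters independently and uniformly in $[\frac18,\frac14]$. Such a determinant $f$ is a polynomial of degree at most $n$, affine in each parameter. Different transversals give different monomials, so $f\ne0$ and its nonzero coefficients are $\pm1$.

For one parameter $t$ and any real $x$, we have $\mathbb E|t-x|^{-1/2}\le16\int_0^{1/16}s^{-1/2}ds=8$. Writing $f=f_0+tf_1$ with $f_1\neq0$, we obtain $\mathbb E|f|^{-1/2}\le8\,\mathbb E|f_1|^{-1/2}$. Applying this successively to the variables of a monomial of maximal degree gives $\mathbb E|f|^{-1/2}\le8^n$.

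There are at most $4^n$ square submatrices. By Markov's inequality, $\sum_f|f|^{-1/2}\le64^n$ with probability at least $1-2^{-n}$. ∎

We fix such a choice. For a row vector $y$, let $[y]_s$ be its distance, in the maximum norm, to the set of vectors with at most $s$ nonzero entries. This quantity is nonincreasing in $s$, and

$$[y]_0=\|y\|_\infty,\qquad[y+y']_{s+s'}\le[y]_s+[y']_{s'}.\tag{3.8}$$

**Lemma 3.3** *Suppose that $yK$ has at most $\nu$ nonzero entries, where $1\le\nu\le m/2$. Then $y$ has either at most $2(\nu-1)^2$ or more than $n/2$ nonzero entries. Moreover,*

$$[y]_{2(\nu-1)^2}\le2^{15n}\,[y]_{n/2}.\tag{3.9}$$

**Proof** Assume that $y\ne0$, and let $\Sigma$ be its support. Let $\partial\Sigma$ be the set of $d'\notin\Sigma$ such that $d\to d'$ for some $d\in\Sigma$.

*Step 1: $|\partial\Sigma|\le\nu-1$.* Let $Z$ be the set of indices in $\Sigma\cup\partial\Sigma$ at which $yK$ vanishes. Since $|Z|\ge|\Sigma|+|\partial\Sigma|-\nu$, it suffices to show that $|Z|<|\Sigma|$.

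For $Z'\subseteq Z$, let $N(Z')$ be the set of $d\in\Sigma$ with $K_{dd'}\ne0$ for some $d'\in Z'$. It is nonempty whenever $Z'$ is. If $|Z|\ge|\Sigma|$, there is a minimal nonempty $Z'$ with $|N(Z')|\le|Z'|$. Every nonempty proper subset $Z''$ of $Z'$ then has $|N(Z'')|>|Z''|$, which forces $|N(Z')|=|Z'|$.

By Hall's marriage theorem, the submatrix of $K$ with rows $N(Z')$ and columns $Z'$ has a transversal. It is therefore nonsingular. But the restriction of $y$ to $N(Z')$ is a nonzero vector in its left kernel, a contradiction.

*Step 2: the dichotomy.* Partition the dominoes into $m$ *columns* ($i$ fixed), and also into $m/2$ *ladders* ($j\in\{2r-1,2r\}$). By (3.6), each column and each ladder is strongly connected. So if one of them meets $\Sigma$ and misses $\partial\Sigma$, it is contained in $\Sigma$. Recall that $|\partial\Sigma|<m/2$.

If $\Sigma$ meets more than $|\partial\Sigma|$ ladders, it contains a ladder and so meets every column. It then contains more than $m/2$ columns, and $|\Sigma|>n/2$. If $\Sigma$ meets more than $|\partial\Sigma|$ columns, it contains a column and so meets every ladder, which is the previous case. Otherwise $|\Sigma|\le2|\partial\Sigma|^2\le2(\nu-1)^2$.

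*Step 3: proof of (3.9).* Form a matrix $M$ from the columns of $K$ at which $yK$ vanishes, together with the columns of $I$ indexed by the $n/2$ entries of $y$ of smallest modulus. Then $\|yM\|\le\sqrt n\,[y]_{n/2}$ and $\|M\|\le4$.

Every nonzero minor of $M$ is, up to sign, either $1$ or a nonzero minor of $K$. So the product of the nonzero singular values of $M$ is at least $2^{-12n}$, and the smallest of them is at least $2^{-14n}$.

Hence there is $y'$ with $y'M=0$ and $\|y-y'\|\le2^{15n}[y]_{n/2}$. The vector $y'$ has at most $n/2$ nonzero entries, and $y'K$ has at most $\nu$. By the dichotomy, $y'$ has at most $2(\nu-1)^2$ nonzero entries. ∎

### 3.3 Sparse substitutions cannot cross the gap

The rows of $R$ are sparse, whereas those of $K^{-1}$ are not. Forward and backward substitution would have to lead from the former to the latter in short steps, through vectors to which Lemma 3.3 applies.

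**Lemma 3.4** *Let $P$ be $(k,b)$-sparse with $\Lambda^{-1}I\le P\le\Lambda I$. Let $\delta$ be the largest modulus of an entry of $PV-R$. Then*

$$\delta\ge\rho^{-13nk},\qquad\text{where }\rho=2^{15n+1}bk\Lambda^2.$$

**Proof** By (V3), every row $y$ of $PV$ satisfies $[y]_1\le\delta$. Let $y_*$ be a row of $K^{-1}$. By (V1) it is also a row of $V$, and (3.9) with $\nu=1$ gives

$$1\le\|y_*\|_\infty\le2^{15n}[y_*]_{n/2}.\tag{3.10}$$

Suppose first that $P^{-1}$ has at most $k$ nonzero entries per row. Then $V=P^{-1}(PV)$ and (3.8) give $[y_*]_k\le k\Lambda\delta$. The claim follows from (3.10).

Now suppose that (3.1) holds. Each block row of $Q-F$, from the diagonal onwards, is the first block row of $P$ or of a Schur complement of $P$. These matrices have their spectra in $[\Lambda^{-1},\Lambda]$. Hence all entries of $Q^{-1}$ and $Q^{-1}F$ have modulus at most $\Lambda^2$.

Put $Y=(Q-F)V$. Then

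$$Y=PV+F^tQ^{-1}Y,\qquad V=Q^{-1}Y+Q^{-1}FV.$$

List the rows of $Y$ in block order, followed by the rows of $V$ in reverse block order. This list has three properties.

1. Each member is a combination of at most $bk$ earlier members, with coefficients of modulus at most $\Lambda^2$, plus at most one row of $PV$. Indeed, $Q^{-1}$ has at most $b$ nonzero entries per row, and $F$ has at most $k-1$ per row and column.
2. For each member $y$, the vector $yK$ has at most $3k$ nonzero entries, by (V2).
3. At most $6nk+6n\le12nk$ members are nonzero, by (V1).

Let $s=18k^2$. By (3.5), $bks+1\le n/2$. Suppose that $\theta\ge\delta$ and that all members preceding $y$ satisfy $[\,\cdot\,]_s\le\theta$. Property 1 and (3.8) give

$$[y]_{n/2}\le[y]_{bks+1}\le bk\Lambda^2\theta+\delta\le2bk\Lambda^2\theta.$$

By property 2, we may apply (3.9) with $\nu=3k$, and obtain $[y]_s\le\rho\theta$.

Start from $\theta=\delta$, and multiply $\theta$ by $\rho$ at each nonzero member. By property 3, $[y_*]_s\le\rho^{12nk}\delta$. Together with (3.10), this proves the lemma. ∎

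**Proof of (3.3) and (3.4)** By (1.2) and (3.2), Lemma 3.4 applies with $\Lambda=C/\beta$. Put $\delta_0=\rho^{-13nk}$. By (3.5),

$$\log(1/\delta_0)\le C(1+\log\Lambda)\,b^2k^7.$$

Choose a coordinate vector $\phi$ with $\|(PV-R)\phi\|\ge\delta_0$, and let $\mathbf v=(V\phi,\Gamma\phi)$. Then $\|\mathbf v\|\le C$ and $A\mathbf v=\varepsilon A^0\mathbf v$. Therefore

$$\|\mathbf v_2\|_{S_A}^2\le C\varepsilon,\qquad\|W\mathbf v_2-V\phi\|\le C\varepsilon,\qquad\|A_{11}V\phi-R\phi\|\le C\varepsilon.\tag{3.11}$$

It follows that $\|(P-A_{11})W\mathbf v_2\|\ge\delta_0-C_1\Lambda\varepsilon$ for an absolute constant $C_1$.

If $C_1\Lambda\varepsilon\le\delta_0/2$, the identity $I-P^{-1}A_{11}=P^{-1}(P-A_{11})$ gives $g\ge\delta_0^2/(C\Lambda^2\varepsilon)$. Otherwise $1\ge\delta_0/(2C_1\Lambda\varepsilon)$. In both cases

$$1+g\ge\varepsilon^{-1}\exp(-C_\beta b^2k^7),$$

and Lemma 2.1 completes the proof. ∎

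### 3.4 Consequences

Giving up (1.2) does not restore robustness.

**Corollary 3.5** *For the problem of Theorem 3.1, suppose that some $(k,b)$-sparse $P$ and some SPD $S$ give $\kappa(B^{-1}A)\le\bar\kappa$. Then $b^2k^7\ge c\log(1/\varepsilon)$, where $c>0$ depends only on $\bar\kappa$.*

**Proof** We may assume that $\varepsilon$ is small in terms of $\bar\kappa$. Testing with $\mathbf v_2=0$ gives $\kappa(P^{-1}A_{11})\le\bar\kappa$, and Lemma 2.1 gives $g\le\bar\kappa$.

The estimates (3.11) hold for every coordinate vector $\phi$, and $\|V\phi\|\ge1$. Hence $\mathbf w=W\mathbf v_2$ is nonzero and satisfies $\|(I-P^{-1}A_{11})\mathbf w\|_{A_{11}}\le\frac12\|\mathbf w\|_{A_{11}}$. So $P^{-1}A_{11}$ has an eigenvalue in $[\frac12,\frac32]$. Thus (1.2) holds with $\beta=1/(2\bar\kappa)$, and (3.3) applies. ∎

Line factorizations with bounded fill are covered by taking $b=h^{-1}\ge1296k^3$. The constants in (3.3) and (3.4) then depend on $h$, though not on $\varepsilon$.

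The loss need not be confined to a few outlying eigenvalues. Fill the square with $L$ copies of the patch, one cell apart, and assume (1.2) and (1.3). Lemma 3.4 gives one column of $PV-R$ of norm at least $\delta_0$ for each copy. These $L$ columns form a matrix with spectral norm at most $C\Lambda$ and squared Frobenius norm at least $L\delta_0^2$. So at least $L\delta_0^2/(2C^2\Lambda^2)$ of its singular values are at least $\delta_0/\sqrt2$.

Apply (3.11), and the Rayleigh quotients in the proof of Lemma 2.1, on the corresponding subspace. For $\varepsilon\le c$, it follows that $B^{-1}A$ has at least $ch^{-2}$ eigenvalues above $c/\varepsilon$ and as many below $\varepsilon/c$. Here $c>0$ depends only on $k,b,\beta,\zeta$.

## 4 Upper bounds

### 4.1 The row-sum criterion attains the optimal order

We say that a matrix has *range* $r$ if it couples only nodes at distance at most $rh$.

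**Theorem 4.1** *Assume that $\varepsilon I\le a\le C_0I$ with $0<\varepsilon\le1$, and that $A_{11}\ge\sigma I$. All constants below may depend on $C_0$ and $\sigma$.*

*(i) If $P$ satisfies (1.2) and $P\mathbf e=A_{11}\mathbf e$, and if $P$ or $P^{-1}$ has range $r$, then $g\le C_{\beta,r}/\varepsilon$.*

*(ii) There is a block diagonal $P$ of this kind for which $\beta^{-1}$, $r$ and the block sizes are bounded.*

*(iii) There is an explicit inverse with $O(\log^2(2/\varepsilon))$ nonzero entries per row for which $g\le1$ and (1.2) holds with $\beta=\frac12$.*

**Proof** (i) Let $E=P-A_{11}$ if $P$ has range $r$, and $E=I-P^{-1}A_{11}$ otherwise. This matrix has bounded entries, bounded range and zero row sums. Hence $(E\mathbf v_1)_x=\sum_yE_{xy}(v_y-v_x)$. Expanding each difference along a shortest path of horizontal and vertical edges gives

$$\|E\mathbf v_1\|^2\le C_{\beta,r}\,\mathbf v^tA^0\mathbf v\le C_{\beta,r}\,\varepsilon^{-1}\mathbf v^tA\mathbf v.$$

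Take $\mathbf v_1=W\mathbf v_2$, and use the boundedness of $P^{-1}$ and $A_{11}$.

(ii) Divide the interior nodes into rectangles with between $\ell$ and $2\ell$ nodes per side, where $\ell\ge2$. If the grid is too small for this, take $P=A_{11}$. For one rectangle, let $\mathbf u$ and $\mathbf y$ be the restrictions of $\mathbf e$ and $A_{11}\mathbf e$ to its fine nodes. There are at least $\ell^2/2$ such nodes, and only $O(\ell)$ couplings leave the rectangle. Thus $\mathbf u^t\mathbf y\ge\sigma\ell^2/2-C\ell\ge1$ for a suitable constant $\ell$.

Define the corresponding block of $P$ as

$$I-\frac{\mathbf u\mathbf u^t}{\mathbf u^t\mathbf u}+\frac{\mathbf y\mathbf y^t}{\mathbf u^t\mathbf y}.$$

It maps $\mathbf u$ to $\mathbf y$ and is SPD. Its size is bounded and $\mathbf y$ ranges over a compact set, so its eigenvalues are bounded above and away from zero.

(iii) With $P$ from (ii) and $\omega=\|A_{11}\|^{-1}$, define the symmetric matrix $\widehat P^{-1}$ by

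$$I-\widehat P^{-1}A_{11}=(I-P^{-1}A_{11})(I-\omega A_{11})^j(I-P^{-1}A_{11}).$$

The right side has $A_{11}$-norm at most $C(1-\omega\sigma)^j$. By (i), the value of $g$ for $\widehat P$ is at most $C(1-\omega\sigma)^{2j}/\varepsilon$. Some $j=O(\log(2/\varepsilon))$ makes both quantities at most $\frac12$, and $\widehat P^{-1}$ has range $O(j)$. ∎

Combining Theorems 3.1 and 4.1 with Lemma 2.1 determines the worst case.

**Corollary 4.2** *Take $C_0,\sigma$ from Theorem 3.1. Fix $\zeta$, a sufficiently large $k$ and a sufficiently small $\beta$. Minimize $\kappa(B^{-1}A)$ over all $(k,1)$-sparse $P$ satisfying (1.2) and all $S$ satisfying (1.3). Then take the supremum over $h$ and over all tensors allowed in Theorem 4.1. The result is $\Theta(\varepsilon^{-2})$. If $S$ may be any SPD matrix, it is $\Theta(\varepsilon^{-1})$.*

### 4.2 Tensors that are constant on the coarse triangles

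The tensors in our examples vary inside the coarse triangles, and this is essential. In the setting of [13, Section 4.4], the angle condition can be removed by the balancing construction of Mandel [12], because the matrix that it has to invert turns out to be diagonal.

**Theorem 4.3** *Consider linear elements with Dirichlet conditions on the uniform refinement of any triangulation of a polygon. Let the SPD tensor be constant on each coarse triangle. Then $J^tA_{11}J$ equals the diagonal matrix $A_{22}$.*

*Let $P_0$ satisfy (1.2), put $Z=JA_{22}^{-1}J^t$, and define*

$$P^{-1}=Z+(I-ZA_{11})P_0^{-1}(I-A_{11}Z).$$

*Then $P$ satisfies (1.2) with the same $\beta$, and $g\le3(\beta^{-1}-1)^2$, whatever the angles and the anisotropy.*

**Proof** In a coarse triangle, each of the four subtriangles gives the same weight $c_i$ to its edge parallel to side $i$. These weights need not be positive. The local pivot block has diagonal entries $2(c_1+c_2+c_3)$, and entry $-2c_l$ at $(i,j)$, where $\{i,j,l\}=\{1,2,3\}$.

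The vertices opposite sides 1 and 2 have interpolation vectors $\frac12(0,1,1)$ and $\frac12(1,0,1)$. With respect to the local block, their inner product is $0$. The squared norm of the first is $c_2+c_3$, which is the local diagonal entry of $A_{22}$. Permuting the indices and assembling gives $J^tA_{11}J=A_{22}$.

Hence $\Pi=ZA_{11}$ is the $A_{11}$-orthogonal projector onto the range of $J$, and

$$I-P^{-1}A_{11}=(I-\Pi)(I-P_0^{-1}A_{11})(I-\Pi).$$

This proves (1.2). It also shows that $I-P^{-1}A_{11}$ annihilates $J\mathbf v_2$ and has $A_{11}$-norm at most $\beta^{-1}-1$. With $A_c$ the coarse stiffness matrix, (2.1) gives

$$\|(I-P^{-1}A_{11})W\mathbf v_2\|_{A_{11}}^2\le(\beta^{-1}-1)^2\|(W-J)\mathbf v_2\|_{A_{11}}^2=(\beta^{-1}-1)^2\,\mathbf v_2^t(A_c-S_A)\mathbf v_2.$$

It remains to use the classical bound $A_c\le4S_A$ [11], which holds for any tensor. Indeed, let $\nabla v_1,\nabla v_2,\nabla v_3$ be the gradients on the corner subtriangles and $\nabla v_4$ the gradient on the middle one. The coarse interpolant has gradient $\frac12(\nabla v_1+\nabla v_2+\nabla v_3-\nabla v_4)$, and the bound follows from the Cauchy–Schwarz inequality. ∎

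Since $PJ=A_{11}J$, the correction term of [2] vanishes for this $P$. On our uniform mesh, if $A_{11}$ is well conditioned, $P_0$ may be diagonal, and $P^{-1}$ then has a bounded number of entries per row. Pivot approximations designed for strong anisotropy are given in [1].

## 5 Concluding remarks

Theorem 3.1 has the following limits.

* It bounds the largest row or column count. We have not proved a superlinear bound on the total number of entries.
* It concerns the scheme (1.1) on the standard coarse grid, and the tensor depends on $k$ and $b$. Other coarsenings, and methods with additional smoothing, are not covered.
* It includes fixed degree polynomial acceleration of an explicit inverse, which is again an explicit inverse. For polynomial acceleration of a factorization we have only Theorem 2.2.

The dependence on $\varepsilon$ at fixed fill is sharp, but the constants are very small and we do not know the correct dependence on $k$. In the worst case, robustness needs at least of the order of $\log^{1/7}(1/\varepsilon)$ entries in some row or column, whereas of the order of $\log^2(1/\varepsilon)$ suffice.
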